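\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\check{\mathbf{A}}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Estimation of a Factor Wishart Model for High-Dimensional Realized Volatility Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the factor conditional autoregressive Wishart (CAW) model, volatility dynamics are fitted to estimated daily factor covariance matrices in place of the true ones. We determine the exact order of the cost of this substitution. With $T$ days and $n$ noisy, asynchronous prices per asset and day, we construct an estimator whose distance from the infeasible maximum likelihood estimator is $\Op(n^{-1/4}T^{-1/8}+n^{-1/2})$. No estimator does better when drift and volatility are subject only to moment conditions within the day. Under such conditions, earlier bounds were at best $n^{-1/8}$ for this model and $n^{-1/4}$ for related ones. It follows that the infeasible estimator can be matched to first order if and only if $T=o(n^{2/3})$. When drift and volatility are exogenous, a second-order correction extends this range to $T=o(n^{4/3})$.

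\medskip\noindent
\emph{Keywords:} High-frequency data; Factor model; Wishart distribution; Microstructure noise; Minimax rate
\end{abstract}

\section{Introduction}

Forecasts of large covariance matrices are usually built in two steps. Intraday prices give an estimate of each day's integrated volatility matrix, and a time series model is then fitted to these estimates. Because of microstructure noise, a single day with $n$ observations cannot be estimated at a rate faster than $n^{-1/4}$ \citep{GJ01}. This paper asks how much of that error has to be passed on to the parameters of the time series model.

For a large number $d$ of assets, \citet{TWYZ11} reduce the daily matrices to a few factors. \citet{SYL15} describe the factor covariance matrices by the CAW model of \citet{GGL12}, and \citet{ZJZL22} extend this approach to matrix-F innovations. Let $\hat\theta$ be the maximum likelihood estimator computed from $T$ estimated factor covariance matrices, and let $\tilde\theta$ be the \emph{oracle} estimator computed from the true ones. The main theorem of \citet[Theorem 2]{SYL15} is
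\begin{equation}\label{old}
\hat\theta-\tilde\theta=\Op\{A^{1/2}(d,T,n)B^{5/2}(T)\},
\end{equation}
where $A(d,T,n)$ bounds the daily estimation errors and $B(T)\ge1$ bounds the factor variances. This bound is never of smaller order than $n^{-1/8}$.

Later work on related models falls into two groups. The first assumes only moment bounds on the daily errors, and the daily rate then reappears in the parameters. Examples are the term $n^{-1/4}$ for realized GARCH-It\^o models in \citet{SKY21} and for factor SV-It\^o models in \citet[Theorem 3.2]{KSW20}; see also \citet{KF19}. This term is negligible against $T^{-1/2}$ when $T=o(n^{1/2})$. The second group assumes that the daily errors average out. \citet{S26} obtains oracle equivalence for $T=o(n)$ when their leading terms are centered and independent given the whole drift and volatility paths. \citet{YLLL26} obtain a term $n^{-1/2}$ for a matrix autoregression under a conditional concentration assumption.

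We find the optimal rate for the factor CAW model under moment conditions. It is
\begin{equation}\label{rho}
\rho=n^{-1/4}T^{-1/8}+n^{-1/2}.
\end{equation}
We construct an estimator $\check\theta$ with $\check\theta-\tilde\theta=\Op(\rho)$ and prove a matching lower bound. The rate is of smaller order than $n^{-1/4}$ whenever $T\to\infty$, and it contains neither $d$ nor a logarithm. Oracle equivalence is possible exactly when $T=o(n^{2/3})$. The obstruction is a drift that reverts to the mean on a time scale hidden by the noise. If drift and volatility are independent of the Brownian motion, the obstruction disappears. In that case a second-order version of the estimator is oracle equivalent for $T=o(n^{4/3})$, under a stronger restriction on the dimension.

The construction uses several known devices. The daily estimator is a flat-top realized kernel \citep{BHLS08,V16}, applied to unsynchronized returns as in \citet{HY05} and \citet{K07}. The loadings are found by variance screening \citep{JL09} followed by a thresholded regression \citep{CMW13}. Correcting a plug-in estimator by Taylor terms evaluated on split samples is standard in functional estimation \citep{S86,RLTV08,KL23}. The new step is to evaluate these terms with a kernel that is much too narrow for a single day. Its noise error is large but averages out across days, while the error that need not average out is small.

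Section 2 describes the model and the estimators. Section 3 states the asymptotic theory, and Section 4 concludes. The proofs are in the Appendix.

\section{Methodology}

\subsection{Model setup}

The log prices of $d$ assets satisfy
\begin{equation}\label{ito}
d\mathbf X(s)=\mu_s\,ds+\sigma_s\,d\mathbf W_s,\qquad 0\le s\le T,
\end{equation}
where $\mathbf W$ is a $d$-dimensional Brownian motion and $\mu,\sigma$ are progressively measurable. Day $t$ has integrated volatility matrix $\bS_x(t)=\int_{t-1}^t\sigma_s\sigma_s'\,ds$. We observe
\begin{equation}\label{obs}
Y_i(t_{i\ell})=X_i(t_{i\ell})+\epsilon_i(t_{i\ell}),
\end{equation}
where $\epsilon_i$ is microstructure noise and the times $t_{i\ell}$ may differ across assets.

\subsection{Realized covariance matrix estimator}

Assign the observations of each asset and day cyclically to four subgrids $g=1,2,3,4$. Let $K$ be an even $C^2$ function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a bandwidth $h$ and a day $t$, put
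\[
w(x,y)=\mathbf 1\{t-1+3h\le x\le t-3h\}\,K\{(x-y)/h\}.
\]
Let $s_{i0}<s_{i1}<\cdots$ be the times of asset $i$ on subgrid $g$ of that day. We define $\hat\bS_g(t)$ as the symmetric part of the matrix with entries
\begin{equation}\label{kernel}
\sum_{\ell,m\ge1}w(s_{i\ell},s_{jm})\{Y_i(s_{i\ell})-Y_i(s_{i,\ell-1})\}\{Y_j(s_{jm})-Y_j(s_{j,m-1})\},
\end{equation}
computed with a bandwidth $h=h_g$. Unless stated otherwise,
\[
h_1=n^{-1/2},\qquad h_2=h_3=h_*:=\max\{n^{-1/2}T^{-1/4},\,4/n\}.
\]
The fourth subgrid is used only in Theorem \ref{exo}.

The error of \eqref{kernel} has a part of order $h^{1/2}$ that comes from $\mathbf X$, and a conditionally centered part of order $\chi(h):=n^{-1}h^{-3/2}$ that comes from the noise. The bandwidth $h_1$ balances them on one day. The bandwidth $h_*$ balances them after averaging over days:
\begin{equation}\label{balance}
h_*^{1/2}\le2\rho,\qquad \chi(h_*)T^{-1/2}\le\rho .
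\end{equation}

\subsection{Matrix factor model}

The factor model is
\begin{equation}\label{factor}
\bS_x(t)=\bA\bS_f(t)\bA'+\bS_0,\qquad \bA'\bA=\mathbf I_r,
\end{equation}
with fixed $r$ and deterministic $\bA$ and $\bS_0$. The identifiable factor covariance matrix is $V_t=\bA'\bS_x(t)\bA=\bS_f(t)+\bA'\bS_0\bA$. Thus $\bS_x(t)=\bA V_t\bA'+\bR$, where $\bR=\bS_0-\bA\bA'\bS_0\bA\bA'$.

We estimate the loadings in three steps, with tuning constants $L$ and $\tau$ given in Section 3.
\begin{enumerate}
\item Let $J$ be the set of assets $i$ for which the sample standard deviation of $\hat\bS_{1,ii}(t)$, $1\le t\le T$, exceeds $1/L$. Let $Z_t$ be the $J\times J$ block of $\hat\bS_1(t)$ minus its average over $t$.
\item Compute $\mathbf G=T^{-1}\sum_t\hat\bS_{2,\cdot J}(t)Z_t$, where the subscript selects the columns in $J$. Set to zero every row of $\mathbf G$ whose Euclidean norm is at most $\tau$.
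\item Let $\cA$ consist of the $r$ leading left singular vectors of the resulting matrix.
\end{enumerate}
For a symmetric matrix $U$, let $\lfloor U\rfloor_e$ be obtained by raising all eigenvalues below $e$ to $e$. The pilot estimate and the narrow-kernel estimates of the factor covariance matrix are
\begin{equation}\label{Vhat}
\hat V_t=\lfloor\cA'\hat\bS_1(t)\cA\rfloor_{n^{-1/4}},\qquad \check V_{g,t}=\cA'\hat\bS_g(t)\cA,\quad g=3,4.
\end{equation}

\subsection{CAW modeling for factor covariance matrix}

In the diagonal CAW$(p,q)$ model, the law of $V_t$ given its past is Wishart $\mathcal W_r(\nu,S_t/\nu)$, where
\begin{equation}\label{caw}
S_t=CC'+\sum_{i=1}^pB_iS_{t-i}B_i'+\sum_{j=1}^qA_jV_{t-j}A_j'
\end{equation}
and $C,B_i,A_j$ are diagonal. Let $\gamma$ collect their diagonal entries, and write $\theta=(\nu,\gamma)$.

Let $v=(v_1,\dots,v_T)$ be any sequence of positive definite matrices. Define $S_t(\gamma;v)$ by \eqref{caw} with $v$ in place of $V$, starting from $S_t=v_t$ for $t\le t_0=\max(p,q)$. The average log-likelihood can be written as
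\begin{equation}\label{lik}
\mathcal L(\theta;v)=\varphi(\nu)-\frac\nu2\{Q(\gamma;v)-l(v)\}-\frac{r+1}{2T}\sum_{t=1}^T\ln|v_t|,
\end{equation}
where $\varphi(\nu)=\frac{\nu r}2\{\ln(\nu/2)-1\}-\ln\Gamma_r(\nu/2)$, $\Gamma_r$ is the multivariate gamma function, and
\[
Q(\gamma;v)=\frac1T\sum_{t>t_0}\big[\ln|S_t(\gamma;v)|+\tr\{S_t(\gamma;v)^{-1}v_t\}\big],\qquad l(v)=\frac1T\sum_{t>t_0}(\ln|v_t|+r).
\]
Let $\Phi_0(v)$ maximize \eqref{lik} over a parameter set $\Theta$. Let $H(v)$ be the orthogonal matrix of eigenvectors of $\Lambda(v)=T^{-1}\sum_t(v_t-\bar v)^2$, in decreasing order of the eigenvalues. Put
\[
\Phi(v)=\Phi_0\{H(v)'vH(v)\},
\]
where conjugation acts term by term. The diagonal likelihood does not depend on the signs of the eigenvectors. Hence $\Phi(O'vO)=\Phi(v)$ for every orthogonal $O$, provided the eigenvalues are simple.

The leading eigenvectors of $T^{-1}\sum_t\{\bS_x(t)-\bar\bS_x\}^2=\bA\Lambda(V)\bA'$ are the columns of $\bA H(V)$. The oracle estimator in \eqref{old} is therefore $\tilde\theta=\Phi(V)$. Our estimator is
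\begin{equation}\label{est}
\check\theta=\Phi(\hat V)+D\Phi(\hat V)[\check V_3-\hat V],
\end{equation}
where $D$ denotes the derivative with respect to the sequence $v$. The derivative is found by implicit differentiation of the likelihood equations, so only one maximization is needed. The matrices $\check V_{3,t}$ need not be positive definite. The proofs show that all these objects are well defined with probability tending to one; otherwise they may be given fixed values.

\section{Asymptotic theory}

We write $|x|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a sequence $z=(z_1,\dots,z_T)$ of numbers or matrices, let
\[
[z]_s=\Big(\frac1T\sum_{t=1}^T\|z_t\|_F^s\Big)^{1/s}.
\]
Let $\mathcal U$ consist of the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$ and the columns $\mathbf a_1,\dots,\mathbf a_r$ of $\bA$. The rows of $\bA$ are denoted by $\alpha_i'$.

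Limits are taken along arbitrary sequences of models with $n,T\to\infty$. The constants $\beta\ge6$, $0\le\delta<1$ and $K_0$, the set $\Theta$ and the parameter $\theta_0=(\nu_0,\gamma_0)$ are fixed.

\begin{itemize}
\item[(C1)] The observation times are deterministic. For each asset, they divide each day into intervals of length at most $1/n$. The noise variables are mutually independent, are independent of $(\mathbf X,\mathbf W,\mu,\sigma)$, have mean zero, and satisfy $\E|\epsilon_i(t_{i\ell})|^\beta\le K_0$.

\item[(C2)] For all $s$, $\E|x'\mu_s|^{2\beta}+\E|\sigma_s'x|^{2\beta}\le K_0$ whenever the deterministic vector $x$ satisfies $|x_i|\le|u_i|$, $1\le i\le d$, for some $u\in\mathcal U$.

\item[(C3)] With the convention $0^0=0$, we have $\sum_i|\alpha_i|^\delta\le\pi_d$, where $\pi_d^2d^{4/\beta}\ln^3n=o(n^{(1-\delta)/4})$.

\item[(C4)] $\|\bS_0\|_2\le K_0$, and $V_t=\lambda V_t^\circ$ for a deterministic $\lambda\to1$. Here $V^\circ$ is a stationary ergodic CAW process with a fixed law, parameter $\theta_0$, and $\E\|V_t^\circ\|_F^\beta<\infty$. The matrix $\Lambda_0=\E(V_t^\circ-\E V_t^\circ)^2$ is diagonal with strictly decreasing positive diagonal entries.

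\item[(C5)] $\Theta=[\nu_-,\nu_+]\times\Gamma$ is compact, $\nu_->r-1$, and $\theta_0$ is an interior point. On $\Gamma$ we have $C>0$ and $\sum_iB_i^2<\mathbf I_r$. The stationary solutions of \eqref{caw} driven by $V^\circ$ at $\gamma$ and at $\gamma_0$ agree almost surely only if $\gamma=\gamma_0$. The limit $-\mathcal I$ of the Hessian of $\mathcal L(\cdot\,;V^\circ)$ at $\theta_0$ is nonsingular.

\item[(C6)] $\nu_0>r-1+4\beta/(\beta-4)$.
\end{itemize}

These conditions allow leverage and require no continuity of $\mu$ or $\sigma$. For bounded $\pi_d$, (C2) reduces to coordinatewise moment conditions of the kind used by \citet{WZ10} and \citet{TWYZ11}. The factor $\lambda$ replaces the true $C$ by $\sqrt\lambda\,C$. It is included so that the upper and lower bounds concern the same class of models, and $\lambda=1$ is the usual setting.

Unlike \citet{SYL15}, we need no sparsity of $\bS_0$, no bound $B(T)$, no assumed rate for the daily estimator, and no limit on the growth of $T$. On the other hand, we make eigenvalue separation and identification explicit, and (C3) is somewhat stronger in $\pi_d$ and $d$ than their growth condition. It holds in the case they have in view, where $\pi_d$ is logarithmic, $d$ is polynomial in $n$, and $\beta$ is large. Condition (C6) is also additional. It controls $\ln|V_t|$ near singular matrices and is used only for the coordinate $\nu$.

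We take
\[
L=(\pi_d\ln n)^{2/(2-\delta)},\qquad \tau=\rho\,L^{1/2}d^{2/\beta}\ln n,
\]
and write $\omega=\pi_d\tau^{1-\delta}d^{1/\beta}$. Since $\pi_d\ge1$ and $\rho\le2n^{-1/4}$, Condition (C3) gives
\begin{equation}\label{tuning}
Ld^{2/\beta}n^{-1/4}\to0,\qquad \pi_d\tau^{2-\delta}=o(\rho),\qquad \omega\to0 .
\end{equation}

\begin{thm}\label{load}
Under Conditions (C1)--(C5), there are random orthogonal matrices $O$ such that
\[
\|\cA-\bA O\|_F^2=\Op(\pi_d\tau^{2-\delta}),\qquad [\hat V-O'VO]_\beta=\Op(n^{-1/4}).
\]
\end{thm}

\begin{thm}\label{main}
Under Conditions (C1)--(C6),
\[
\check\theta-\tilde\theta=\Op\big(n^{-1/4}T^{-1/8}+n^{-1/2}\big).
\]
\end{thm}

This rate cannot be improved, even if the loadings, the static part and the noise law are known.

\begin{thm}\label{lower}
Let $\theta_0$ and $V^\circ$ be as in (C4)--(C6). Let $\bA$ and $\bR\ge0$ be any sequences of matrices with $\bA'\bA=\mathbf I_r$, $\bR\bA=0$ and $\|\bR\|_2$ bounded. Suppose that all assets are observed at the times $\ell/n$ with independent $N(0,\eta)$ noise, $\eta>0$. Then there are $c>0$ and two sequences of models $P_0,P_1$ with loadings $\bA$ and $\bS_0=\bR$, satisfying (C1), (C2) and (C4)--(C6) for some $K_0$, such that every sequence of estimators $\theta^*$ obeys
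\[
\liminf\ \max_{j=0,1}P_j\big(|\theta^*-\tilde\theta|\ge c\rho\big)\ge\tfrac13 .
\]
The same holds with the true parameter in place of $\tilde\theta$.
\end{thm}

\begin{cor}\label{clt}
If (C1)--(C6) hold and $T=o(n^{2/3})$, then $\sqrt T(\check\theta-\tilde\theta)\to0$ in probability. If also $\lambda=1$, then $\sqrt T(\check\theta-\theta_0)\to N(0,\mathcal I^{-1})$ in distribution. If $T/n^{2/3}\not\to0$, no estimator has the first property for all sequences of models satisfying (C1)--(C6).
\end{cor}

The drift in Theorem \ref{lower} depends on the past of $\mathbf W$. When such dependence is excluded, a further correction is useful. Take $h_3=h_4=\min\{n^{-1/2},(n^2T)^{-1/5}\}$, put $U_g=\check V_g-\hat V$, and define
\[
\theta^\dagger=\Phi(\hat V)+\tfrac12D\Phi(\hat V)[U_3+U_4]+\tfrac12D^2\Phi(\hat V)[U_3,U_4].
\]

\begin{thm}\label{exo}
Suppose that (C1)--(C5) hold with $\beta>8$ and $\nu_0>r-1+8\beta/(\beta-8)$, and that $(\mu,\sigma)$ is independent of $\mathbf W$. If $T\le n^{4/3}$, then
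\[
\theta^\dagger-\tilde\theta=\Op\big(n^{-1/4}T^{-1/2}+n^{-2/5}T^{-1/5}+\omega^2\big).
\]
In particular, $\sqrt T(\theta^\dagger-\tilde\theta)\to0$ in probability if $T=o(n^{4/3})$ and $T\omega^4\to0$.
\end{thm}

For $T=o(n^{4/3})$, the condition $T\omega^4\to0$ holds, for example, when $\delta=0$ and $\pi_dd^{2/\beta}\ln n=\mathcal O(n^{1/18})$.

Finally, our lemmas remove the square root and the factor $B^{5/2}(T)$ from \eqref{old} for the uncorrected estimator. This is the analogue for the present model of Theorem 3.2 of \citet{KSW20}. The eigenvalue floor below only ensures that the likelihood is defined.

\begin{prop}\label{plug}
Let $\hat\bS_x(t)$ be symmetric matrices with $\max_t\|\hat\bS_x(t)-\bS_x(t)\|_2=\Op(a)$, where $0<a\to0$. Let $\hat\bA$ consist of the $r$ leading eigenvectors of $T^{-1}\sum_t\{\hat\bS_x(t)-T^{-1}\sum_s\hat\bS_x(s)\}^2$, and put $\hat\theta=\Phi_0(\lfloor\hat\bA'\hat\bS_x\hat\bA\rfloor_a)$. Under (C4)--(C6), $\hat\theta-\tilde\theta=\Op(a)$.
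\end{prop}

\section{Conclusions}

The rate $n^{-1/4}$ is optimal for one day's volatility, but the parameters that link the days can be recovered more accurately. In the factor CAW model, the unavoidable cost of estimating the daily matrices is $n^{-1/4}T^{-1/8}+n^{-1/2}$, and one linear correction attains it. We do not know whether the exponent $4/3$ in the exogenous case is optimal. Data-driven tuning, serially dependent noise and finite-sample performance remain to be studied.

\appendix
\numberwithin{equation}{section}
\section{Proof of theorems}

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ not depending on $(n,d,T)$. The abbreviation w.h.p.\ means with probability tending to one. Two elementary bounds are used repeatedly. By the inequalities of Burkholder and Minkowski, martingale differences $\xi_m$ in a Euclidean space of any dimension satisfy
\begin{equation}\label{burk}
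\Big\|\sum_m\xi_m\Big\|_{L^\beta}^2\lesssim\sum_m\|\xi_m\|_{L^\beta}^2 .
\end{equation}
If $N$ scalar sequences satisfy $\|z_t^i\|_{L^\beta}\le s$ for all $i$ and $t$, then Markov's inequality gives
\begin{equation}\label{max}
\big[\max_i|z^i|\big]_\beta\le\Big(\sum_i[z^i]_\beta^\beta\Big)^{1/\beta}=\Op(N^{1/\beta}s).
\end{equation}
Let $\mathcal G_g$ be the $\sigma$-field generated by $(\mathbf X,\mathbf W,\mu,\sigma)$ and the noise on the subgrids with index less than $g$.

Theorem \ref{load} rests on two lemmas.

\begin{lem}\label{block}
We have $\bR\ge0$, $\bR\bA=0$ and $\|\bR\|_2\le2K_0$.
\end{lem}

\begin{proof}
The matrix $\bA V_t\bA'+\bR$ is positive semidefinite almost surely. The zero matrix is in the support of $V_t$, whose conditional law is Wishart. Hence $\bR\ge0$. Since $\bA'\bR\bA=0$, it follows that $\bR^{1/2}\bA=0$. The norm bound follows from the definition of $\bR$.
\end{proof}

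\begin{lem}\label{daily}
Let $4/n\le h=h_g\le n^{-1/2}$. Under (C1) and (C2),
\[
\hat\bS_g(t)=\bS_x(t)+\bE_g(t)+\bN_g(t),
\]
where $\bE_g(t)$ is $\mathcal G_1$-measurable and, given $\mathcal G_g$, the matrices $\bN_g(1),\dots,\bN_g(T)$ are independent and centered. Uniformly in $t$ and $u,v\in\mathcal U$,
\[
\|u'\bE_g(t)v\|_{L^\beta}\lesssim h^{1/2},\qquad \|u'\bN_g(t)v\|_{L^\beta}\lesssim\chi(h).
\]
If $(\mu,\sigma)$ is independent of $\mathbf W$, then also $\|\E\{u'\bE_g(t)v\mid\mu,\sigma\}\|_{L^\beta}\lesssim h$.
\end{lem}

\begin{proof}
It suffices to treat \eqref{kernel} before symmetrization, on the day $[0,1]$. Define $\bS_x+\bE_g$ as \eqref{kernel} with $\mathbf X$ in place of $Y$. Suppose that a deterministic vector function $f$ is supported on an interval of length $\mathcal O(h)$ and satisfies $|f_j(s)|\le c|v_j|$ for all $j$. By (C2) and the Burkholder--Davis--Gundy (BDG) inequality,
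\begin{equation}\label{short}
\Big\|\int f(s)'\,d\mathbf X(s)\Big\|_{L^{2\beta}}\lesssim c\,h^{1/2}.
\end{equation}
Let $\phi_i(s)$ be the first subgrid time of asset $i$ at or after $s$, or $1$ if there is none. Then $s\le\phi_i(s)\le s+h$. Put $I=[3h,1-3h]$, and note that $w(x,y)=0$ if either argument is within $h$ of $0$ or $1$.

\emph{The part due to $\mathbf X$.} By It\^o's product formula, $u'(\bS_x+\bE_g)v$ is the sum of
\begin{align*}
I_0&=\sum_{i,j}u_iv_j\int_0^1w\{\phi_i(s),\phi_j(s)\}(\sigma_s\sigma_s')_{ij}\,ds,\\
I_1&=\sum_{i,j}u_iv_j\int_0^1\int_{(s-3h)_+}^sw\{\phi_i(s),\phi_j(s')\}\,dX_j(s')\,dX_i(s),
\end{align*}
and a term $I_2$ with the two integrations in the opposite order. The inner range can be restricted in this way because the weight vanishes when $|s-s'|>3h$.

In $I_0$ the kernel $K$ equals one. Thus $I_0-u'\bS_xv=-\int u(s)'\sigma_s\sigma_s'v\,ds$, where $u_i(s)=u_i\mathbf 1\{\phi_i(s)\notin I\}$. The vector $u(s)$ vanishes on $[3h,1-4h]$, so this difference is $\mathcal O(h)$ in $L^\beta$.

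In $I_1$ the argument of $K$ lies in $[-4,4]$. On that interval $K(x)=\sum_{m\in\mathbb Z}K_me^{\mathrm i\pi mx/4}$, and $\sum_m|K_m|<\infty$ because the periodic extension is $C^2$. Therefore
\[
I_1=\sum_mK_m\int_0^1\Big\{\int_{(s-3h)_+}^sv^m(s')'\,d\mathbf X(s')\Big\}\,u^m(s)'\,d\mathbf X(s),
\]
where $u_i^m(s)=u_i\mathbf 1\{\phi_i(s)\in I\}e^{\mathrm i\pi m\phi_i(s)/(4h)}$ and $v_j^m(s)=v_je^{-\mathrm i\pi m\phi_j(s)/(4h)}$. Condition (C2) applies to the real and imaginary parts of these vectors. By \eqref{short}, the inner integral is $\mathcal O(h^{1/2})$ in $L^{2\beta}$. The BDG, Minkowski and H\"older inequalities then make the outer integral $\mathcal O(h^{1/2})$ in $L^\beta$, uniformly in $m$. The term $I_2$ is treated in the same way, which proves the bound on $\bE_g$.

If $(\mu,\sigma)$ is independent of $\mathbf W$, the conditional means of $I_1$ and $I_2$ are obtained by replacing $d\mathbf X$ with $\mu_s\,ds$. The inner integral is then $\mathcal O(h)$ in $L^{2\beta}$. This proves the last assertion.

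\emph{The part due to the noise.} Write $\epsilon_{i\ell}=\epsilon_i(s_{i\ell})$ and $\zeta_{i\ell}=s_{i,\ell+1}-s_{i\ell}\le4/n$. Call $\ell$ a boundary index if exactly one of $s_{i\ell},s_{i,\ell+1}$ lies in $I$. Each asset has at most two boundary indices. After summation by parts, $u'\bN_gv$ consists of two terms linear in the noise and one quadratic term.

The first linear term is $\sum_{i,\ell}u_i\epsilon_{i\ell}\xi_{i\ell}$, where
\[
\xi_{i\ell}=\sum_jv_j\int\big[w\{s_{i\ell},\phi_j(s)\}-w\{s_{i,\ell+1},\phi_j(s)\}\big]\,dX_j(s).
\]
By \eqref{short}, $\|\xi_{i\ell}\|_{L^\beta}\lesssim\zeta_{i\ell}h^{-1/2}$, except at a boundary index, where the bound is $h^{1/2}$. By \eqref{burk} and $|u|=1$, the squared $L^\beta$ norm of this term is $\mathcal O\{(nh)^{-1}+h\}$. The second linear term has differences in the second argument of $w$ and obeys the same bound.

The quadratic term is $\sum u_iv_jc_{i\ell,jm}\epsilon_{i\ell}\epsilon_{jm}$, where
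\[
c_{i\ell,jm}=w(s_{i\ell},s_{jm})-w(s_{i,\ell+1},s_{jm})-w(s_{i\ell},s_{j,m+1})+w(s_{i,\ell+1},s_{j,m+1}).
\]
If $(i,\ell)=(j,m)$, all four values of $K$ equal one, and so $c_{i\ell,i\ell}=0$. In general the coefficient vanishes unless $|s_{i\ell}-s_{jm}|\le3h$. It is $\mathcal O(\zeta_{i\ell}\zeta_{jm}/h^2)$, or $\mathcal O(\zeta_{jm}/h)$ if $\ell$ is a boundary index. Hence
\[
\sum_{\ell,m}c_{i\ell,jm}^2\lesssim n^{-2}h^{-3}+(nh)^{-1}.
\]
Ordering the noise variables and applying \eqref{burk} twice gives the same bound for the squared $L^\beta$ norm of the quadratic term. Since $h\le(nh)^{-1}\le\chi(h)^2$, the bound on $\bN_g$ follows. All three terms are centered given $\mathcal G_g$, and different days involve different noise variables.
\end{proof}

Let $\varsigma_{g,t}(u,v)$ be the conditional $L^\beta$ norm of $u'\bN_g(t)v$ given $\mathcal G_g$. It is obtained by integrating over the noise on subgrid $g$, so it can be evaluated at $\mathcal G_g$-measurable $u,v$. It is a seminorm in each argument, and $\|\varsigma_{g,t}(u,v)\|_{L^\beta}\lesssim\chi(h_g)$ for $u,v\in\mathcal U$.

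\begin{proof}[Proof of Theorem \ref{load}]
\emph{Screening.} Let $m_t$ be the largest absolute entry of $\hat\bS_1(t)-\bS_x(t)$. By Lemma \ref{daily}, \eqref{max} and \eqref{tuning},
\[
[m]_\beta=\Op(d^{2/\beta}n^{-1/4})=o_p(1/L).
\]
For a unit vector $x$, the conditional variance of $x'V_t^\circ x$ is $2(x'S_tx)^2/\nu_0$, which is bounded away from zero. The sample covariance matrix of the entries of $V_t$ converges by ergodicity. Since $\bS_{x,ii}(t)=\alpha_i'V_t\alpha_i+\bR_{ii}$, w.h.p.\ its sample standard deviation lies between two fixed positive multiples of $|\alpha_i|^2$, simultaneously for all $i$. Thus $|\alpha_i|^2\gtrsim1/L$ on $J$ and $|\alpha_i|^2\lesssim1/L$ off $J$. By (C3), w.h.p.
\[
|J|\lesssim\pi_dL^{\delta/2}=L/\ln n,\qquad \sum_{i\notin J}|\alpha_i|^2\lesssim\pi_dL^{\delta/2-1}=1/\ln n .
\]
Let $\bA_J$ consist of the rows of $\bA$ in $J$. It follows that $\bA_J'\bA_J=\mathbf I_r+o_p(1)$ and
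\[
[Z-\bA_J(V-\bar V)\bA_J']_\beta\le2|J|[m]_\beta=o_p(1).
\]
In particular, $[Z]_\beta=\Op(1)$.

\emph{Regression.} Because $\sum_tZ_t=0$, we have $\mathbf G=\bA M+\mathbf G^E+\mathbf G^N$, where
\[
M=\frac1T\sum_tV_t\bA_J'Z_t,\qquad \mathbf G^E=\frac1T\sum_t\bE_{2,\cdot J}(t)Z_t,\qquad \mathbf G^N=\frac1T\sum_t\bN_{2,\cdot J}(t)Z_t .
\]
The screening step gives $\|M-\Lambda_0\bA_J'\|_F=o_p(1)$. So w.h.p.\ the $r$ singular values of $M$ are bounded and bounded away from zero. A subscript $i$ on these matrices denotes a row. By Lemma \ref{daily} and \eqref{max},
\[
\max_i|\mathbf G_i^E|=\Op(L^{1/2}d^{2/\beta}h_*^{1/2}).
\]
The set $J$ and the matrices $Z_t$ are $\mathcal G_2$-measurable. Applying \eqref{burk} conditionally, and then H\"older's inequality, gives
\[
\E(|\mathbf G_i^N|^\beta\mid\mathcal G_2)\lesssim(|J|/T)^{\beta/2}[Z]_\beta^\beta\sum_j[\varsigma_2(\mathbf e_i,\mathbf e_j)]_\beta^\beta .
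\]
Summing over $i$ yields $\max_i|\mathbf G_i^N|=\Op\{L^{1/2}d^{2/\beta}\chi(h_*)T^{-1/2}\}$. By \eqref{balance}, w.h.p.\ every row of $\mathbf G-\bA M$ has norm at most $\tau/2$.

Write the thresholded matrix as $\bA M+F$. A retained row has $|F_i|\le\tau/2<|\alpha_i'M|$, and a deleted row has $|F_i|=|\alpha_i'M|\le3\tau/2$. In both cases $|F_i|\lesssim\min(|\alpha_i|,\tau)$. By (C3),
\begin{equation}\label{Fb}
\|F\|_F^2\lesssim\pi_d\tau^{2-\delta},\qquad \sum_i|F_i|\lesssim\pi_d\tau^{1-\delta}=\omega d^{-1/\beta}.
\end{equation}
The $r$-th singular value of $\bA M+F$ is therefore bounded away from zero w.h.p. The singular value decomposition gives $\cA=(\bA M+F)P$ with $\|P\|_2\lesssim1$. Thus $\cA=\bA MP+\Delta$, where $\Delta=FP$ also satisfies \eqref{Fb}. Moreover,
\[
\mathbf I_r-(\bA'\cA)'(\bA'\cA)=\Delta'(\mathbf I_d-\bA\bA')\Delta .
\]
Let $O$ be the orthogonal polar factor of $\bA'\cA$. It is $\mathcal G_3$-measurable, and $\|\bA'\cA-O\|_F\lesssim\|\Delta\|_F^2$.

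Replacing $\cA$ by $\cA O'$ conjugates the matrices in \eqref{Vhat} and leaves $\check\theta$ and $\theta^\dagger$ unchanged. We therefore assume from now on that $O=\mathbf I_r$. Then w.h.p.
\begin{equation}\label{Adec}
\cA-\bA=\bA P_1+\Delta,\qquad \|P_1\|_F\lesssim\|\Delta\|_F\lesssim\omega ,
\end{equation}
where $P_1=\bA'\cA-\mathbf I_r-\bA'\Delta$. Together with \eqref{Fb}, this proves the first assertion.

\emph{Factor covariance matrices.} By Lemma \ref{block}, $\cA'\bS_x(t)\cA=(\bA'\cA)'V_t(\bA'\cA)+\Delta'\bR\Delta$. The loading error thus enters only quadratically:
\begin{equation}\label{quad}
[\cA'\bS_x\cA-V]_\beta=\Op(\pi_d\tau^{2-\delta})=o_p(\rho).
\end{equation}
Next, let $f_t(u,v)$ be any random function that is a seminorm in each argument and satisfies $\|f_t(u,v)\|_{L^\beta}\le s$ for $u,v\in\mathcal U$. Expand the columns $\check{\mathbf a}_k$ of $\cA$ by \eqref{Adec}, writing the columns of $\Delta$ in the coordinate basis. By \eqref{max}, each argument that runs over the coordinate vectors costs a factor $d^{1/\beta}$. By \eqref{Fb}, its coefficients have absolute sum $\Op(\omega d^{-1/\beta})$. Hence
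\begin{equation}\label{transfer}
[f(\check{\mathbf a}_k,\check{\mathbf a}_l)]_\beta=\Op(s),\qquad
[f(\check{\mathbf a}_k-\mathbf a_k,\check{\mathbf a}_l)+f(\mathbf a_k,\check{\mathbf a}_l-\mathbf a_l)]_\beta=\Op(\omega s).
\end{equation}
No independence between $f$ and $\cA$ is needed here.

Taking $f_t(u,v)=|u'\{\hat\bS_1(t)-\bS_x(t)\}v|$ and using \eqref{quad}, we get $[\cA'\hat\bS_1\cA-V]_\beta=\Op(n^{-1/4})$. Finally, for symmetric $U$ and any $U_0\ge0$,
\begin{equation}\label{floor}
\|\lfloor U\rfloor_e-U\|_2\le e+\|U-U_0\|_2 .
\end{equation}
This proves the second assertion.
\end{proof}

Theorem \ref{main} requires two further lemmas. Define $b$ by $1/b=1/2+1/\beta$.

\begin{lem}\label{avg}
Given a $\sigma$-field $\mathcal G$, let $N_1,\dots,N_T$ be conditionally independent, centered, symmetric $r\times r$ matrices. Suppose that their conditional $L^\beta$ norms $\varsigma_t$ satisfy $[\varsigma]_\beta=\Op(s)$. Let $\Psi$ be a $\mathcal G$-measurable linear functional with $\sup_{[z]_b\le1}|\Psi(z)|=\Op(1)$. Then $[N]_\beta=\Op(s)$ and $\Psi(N)=\Op(sT^{-1/2})$.
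\end{lem}

\begin{proof}
By duality, $\Psi(z)=T^{-1}\sum_t\tr(G_tz_t)$ with $\mathcal G$-measurable $G_t$ and $[G]_{b'}=\Op(1)$, where $1/b'=1/2-1/\beta$. H\"older's inequality gives
\[
\E\{\Psi(N)^2\mid\mathcal G\}\le T^{-2}\sum_t\|G_t\|_F^2\varsigma_t^2\le T^{-1}[G]_{b'}^2[\varsigma]_\beta^2 .
\]
Also $\E([N]_\beta^\beta\mid\mathcal G)=[\varsigma]_\beta^\beta$. Both claims follow from the conditional Markov inequality.
\end{proof}

The next lemma is used with $k=1$, except in Theorem \ref{exo}, where $k=2$. In both cases the hypotheses give
\begin{equation}\label{kcond}
\beta\ge2k+4,\qquad \beta>4k,\qquad \nu_0>r-1+4k\beta/(\beta-4k).
\end{equation}
Define $\kappa$ by $1/\kappa=1/(2k)-1/\beta$. A random set $\mathcal K$ of positive definite sequences is \emph{admissible} if
\[
\sup_{v\in\mathcal K}[v-V^\circ]_\beta=o_p(1),\qquad \sup_{v\in\mathcal K}[v^{-1}]_\kappa=\Op(1).
\]
A map $F$ into a space of fixed dimension is \emph{regular} on $\mathcal K$ if there is $M=\Op(1)$ such that, w.h.p., $F$ is smooth near each $v\in\mathcal K$ and, for all directions $z^1,z^2,\dots$,
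\begin{align}
|D^jF(v)[z^1,\dots,z^j]|&\le M[z^1]_\beta\cdots[z^j]_\beta,&&1\le j\le k+1,\label{reg1}\\
|D^jF(v)[z^1,\dots,z^j]|&\le M[z^1]_\beta\cdots[z^{j-1}]_\beta[z^j]_b,&&1\le j\le k.\label{reg2}
\end{align}

\begin{lem}\label{smooth}
Assume (C4), (C5) and \eqref{kcond}.

(i) On an admissible set, $\Phi_0$ and $\Phi$ are regular and converge uniformly in probability to $\theta_0$.

(ii) Let $v=O'VO$, where $O$ is orthogonal and $O\to\mathbf I_r$ in probability. Then $\{v\}$ is admissible. If $0<e\to0$, $\hat v_t\ge e\mathbf I_r$ and $[\hat v-v]_\beta=\Op(e)$, then the segment from $v$ to $\hat v$ is admissible.
\end{lem}

\begin{proof}
(i) \emph{Derivatives of $Q$.} Write $\partial$ for differentiation in $\gamma$. Each entry of $S_t$ follows a scalar linear recursion. By the Cauchy--Schwarz inequality, its autoregressive coefficients have absolute sum at most $\sup_\Gamma\|\sum_iB_i^2\|_2<1$. Its impulse responses, and their derivatives in $\gamma$ up to any fixed order, therefore decay geometrically, uniformly on $\Gamma$.

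For a suitable $\varrho<1$, put $z_t^*=\sum_{s\le t}\varrho^{t-s}\|z_s\|_F$. Young's inequality gives $[z^*]_s\lesssim[z]_s$ for $s\ge1$. The matrix $S_t$ is affine in $v$, and
\[
\|\partial^aS_t\|_F\lesssim1+v_t^*,\qquad \|\partial^aDS_t[z]\|_F\lesssim z_t^*,\qquad a\le4 .
\]
For positive semidefinite $v$ and $t>t_0$ we have $S_t\ge CC'$, so $S_t^{-1}$ is uniformly bounded. The product rule gives, for $a+c\le4$,
\begin{equation}\label{Qb}
|\partial^aD^cQ(\gamma;v)[z^1,\dots,z^c]|\lesssim\frac1T\sum_t(1+v_t^*)^{a+1}\prod_{i=1}^c(z^i)_t^* .
\end{equation}
If $a+c\le k+2$, H\"older's inequality bounds the right side by a multiple of $(1+[v]_\beta)^{a+1}\prod_i[z^i]_\beta$. If $a+c\le k+1$, any one factor $[z^i]_\beta$ can be replaced by $[z^i]_b$, because $(k+1)/\beta+1/b\le1$.

\emph{The coordinate $\gamma$.} The initial values are forgotten geometrically. By the uniform ergodic theorem, $Q(\gamma;V^\circ)$ and its first two derivatives converge uniformly on $\Gamma$ to those of
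\[
Q_\infty(\gamma)=\E\big[\ln|S_t^\circ(\gamma)|+\tr\{S_t^\circ(\gamma)^{-1}S_t^\circ(\gamma_0)\}\big],
\]
where $S_t^\circ$ is the stationary solution. By \eqref{Qb} with $c=1$, the same holds for $Q(\gamma;v)$, uniformly over $v\in\mathcal K$.

The function $S\mapsto\ln|S|+\tr(S^{-1}S_0)$ is uniquely minimized at $S_0$. So, by (C5), $Q_\infty$ is uniquely minimized at $\gamma_0$. The $\gamma$-block of the block diagonal matrix $\mathcal I$ is $\frac{\nu_0}2\partial^2Q_\infty(\gamma_0)$, and hence this Hessian is positive definite. It follows that the minimizer $\gamma(v)$ of $Q(\cdot\,;v)$ converges to $\gamma_0$ uniformly on $\mathcal K$. W.h.p.\ it is the only stationary point in a fixed ball around $\gamma_0$, and $(\partial^2Q)^{-1}$ is bounded on that ball.

By the implicit function theorem, $\gamma(v)$ is smooth. Differentiate the identity $\partial Q\{\gamma(v);v\}=0$ a total of $j$ times. This expresses $D^j\gamma$ as $(\partial^2Q)^{-1}$ times a finite sum. Each summand is a derivative $\partial^aD^cQ$ with $a+c\le j+1$, applied to $c$ of the directions and to lower-order derivatives of $\gamma$ in the other directions. Induction on $j$ and \eqref{Qb} show that $\gamma(v)$ is regular. By the chain rule, so is $Q\{\gamma(v);v\}$.

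\emph{The coordinate $\nu$.} We have
\[
|D^jl(v)[z^1,\dots,z^j]|\lesssim\frac1T\sum_t\|v_t^{-1}\|_F^j\prod_{i=1}^j\|z_t^i\|_F .
\]
The quantity $j/\kappa+j/\beta=j/(2k)$ is at most $1$ for $j\le k+1$ and at most $1/2$ for $j\le k$. So $l$ is regular by H\"older's inequality. Concavity of the log determinant gives
\[
|l(v)-l(V^\circ)|\le\big([v^{-1}]_\kappa+[(V^\circ)^{-1}]_\kappa\big)[v-V^\circ]_\beta=o_p(1),
\]
where the inverse moment of $V^\circ$ is finite by the first step of (ii) below.

Let $\psi$ be the digamma function. The formula for the expected log determinant of a Wishart matrix now yields, uniformly on $\mathcal K$ in probability,
\[
Q\{\gamma(v);v\}-l(v)\to r\ln\frac{\nu_0}2-\sum_{i=1}^r\psi\Big(\frac{\nu_0+1-i}2\Big)=2\varphi'(\nu_0).
\]
Since $\psi'(x)>1/x$, we have $\varphi''<0$. By \eqref{lik}, the maximizing $\nu$ is w.h.p.
\[
\nu(v)=(2\varphi')^{-1}\big[Q\{\gamma(v);v\}-l(v)\big].
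\]
It is therefore consistent and regular. This proves (i) for $\Phi_0$.

\emph{The rotation.} The map $\Lambda$ is quadratic, and it is regular because $1/\beta+1/b\le1$. It converges uniformly on $\mathcal K$ to $\Lambda_0$, which has simple eigenvalues. With a suitable choice of signs, $H$ is therefore regular and converges uniformly to $\mathbf I_r$. The map $v\mapsto H(v)'vH(v)$ takes $\mathcal K$ to an admissible set. By the product rule, its derivatives satisfy \eqref{reg1} with the norm $[\cdot]_\beta$ on the left, and \eqref{reg2} with the norm $[\cdot]_b$ on the left. The chain rule now gives (i) for $\Phi$.

(ii) If $U\sim\mathcal W_r(\nu_0,\mathbf I_r)$, then $1/(U^{-1})_{ii}$ is chi-squared with $\nu_0-r+1$ degrees of freedom. Since $S_t\ge CC'$, it follows that $\|(V_t^\circ)^{-1}\|_F$ has finite moments of all orders below $(\nu_0-r+1)/2$. By \eqref{kcond}, these include $\kappa_0=2k\beta/(\beta-4k)$, which satisfies $1/\kappa=1/\kappa_0+1/\beta$. Hence $[v^{-1}]_{\kappa_0}=\Op(1)$, and $\{v\}$ is admissible.

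The identity $\hat v_t^{-1}=v_t^{-1}+v_t^{-1}(v_t-\hat v_t)\hat v_t^{-1}$ gives
\[
\|\hat v_t^{-1}\|_2\le\|v_t^{-1}\|_2\,(1+\|\hat v_t-v_t\|_2/e).
\]
The smallest eigenvalue is concave, so the same bound holds at every point of the segment. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Recall that we have normalized $O=\mathbf I_r$. By Theorem \ref{load} and Lemma \ref{smooth}, $\Phi$ is regular on the segment from $\hat V$ to $V$. Taylor's formula gives
\[
\tilde\theta=\Phi(\hat V)+D\Phi(\hat V)[V-\hat V]+\Op(n^{-1/2}).
\]
Subtracting this from \eqref{est},
\[
\check\theta-\tilde\theta=D\Phi(\hat V)[\check V_3-V]+\Op(n^{-1/2}).
\]
Decompose
\begin{equation}\label{split}
\check V_g-V=y_g+N_g,\qquad y_g=\cA'(\bS_x+\bE_g)\cA-V,\qquad N_g=\cA'\bN_g\cA .
\end{equation}
By Lemma \ref{daily}, \eqref{quad}, \eqref{transfer} and \eqref{balance}, $[y_3]_\beta=\Op(\rho)$. Hence $D\Phi(\hat V)[y_3]=\Op(\rho)$.

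Both $\cA$ and $\hat V$ are $\mathcal G_3$-measurable. Given $\mathcal G_3$, the matrices $N_{3,t}$ are therefore independent and centered. By \eqref{transfer} with $f_t=\varsigma_{3,t}$, their conditional norms satisfy the hypothesis of Lemma \ref{avg} with $s=\chi(h_*)$. By \eqref{reg2}, that lemma applies to each coordinate of $D\Phi(\hat V)$. Thus
\[
D\Phi(\hat V)[N_3]=\Op\{\chi(h_*)T^{-1/2}\}=\Op(\rho).
\]
Since $n^{-1/2}\le\rho$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use Le Cam's two-point method. Let the whole process $V^\circ$ be drawn at time zero, independently of $\mathbf W$. Since $\bR^{1/2}\bA=0$, the $r$-dimensional Brownian motion $W^\circ=\bA'\mathbf W$ is independent of $\bR^{1/2}\mathbf W$. In both models $\mathbf X(0)=0$ and, on day $t$,
\[
d\mathbf X(s)=\bA(V_t^\circ)^{1/2}\,d\xi_s+\bR^{1/2}\,d\mathbf W_s .
\]
Under $P_0$ we take $\xi=W^\circ$. Then the drift is zero and $V=V^\circ$.

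\emph{The alternative.} Put $m=\lceil n^{1/2}T^{-1/4}\rceil$ and $\lambda=1+c_0(m/n)^{1/2}$, where $0<c_0\le1$ is chosen below. Note that $\rho/2\le(m/n)^{1/2}\le\rho$. Divide each day into blocks, each consisting of at least $m$ and at most $2m-1$ sampling intervals. On a block $[s_0,s_0+\ell]$, let $U_s=\xi_{s_0+s}-\xi_{s_0}$ solve
\[
dU_s=-\frac{U_s}{\ell_1-s}\,ds+\sqrt\lambda\,dW^\circ_{s_0+s},\qquad 0\le s\le\ell,\qquad \ell_1=\frac{\lambda\ell}{\lambda-1}.
\]
This is $\sqrt\lambda$ times the initial part of a Brownian bridge of length $\ell_1$. Different blocks are independent, and each coordinate of $U$ has covariance
\begin{equation}\label{bridge}
\lambda\Big(s\wedge s'-\frac{ss'}{\ell_1}\Big)=s\wedge s'+(\lambda-1)\Big(s\wedge s'-\frac{ss'}\ell\Big).
\end{equation}
This defines $P_1$. Its volatility is $\sigma_s=\sqrt\lambda\,\bA(V_t^\circ)^{1/2}\bA'+\bR^{1/2}$, so $V=\lambda V^\circ$. We have $\ell_1-s\ge\ell/(\lambda-1)$ and $\|U_s\|_{L^{2\beta}}\lesssim\ell^{1/2}$, and $U$ is independent of $V^\circ$. The drift therefore satisfies
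\[
\|\mu_s\|_{L^{2\beta}}\lesssim(\lambda-1)\ell^{-1/2}\le c_0 .
\]
Both models thus satisfy the stated conditions.

\emph{Distance between the models.} Condition on $V^\circ$. Under $P_0$ the observations are centered Gaussian with a covariance matrix $\Omega\ge\eta\mathbf I$. By \eqref{bridge}, under $P_1$ the process $\xi$ has the law of a Brownian motion plus $\sqrt{\lambda-1}$ times independent Brownian bridges, one on each block. The covariance matrix of the observations is then $\Omega+\Xi$, where $\Xi\ge0$ is block diagonal.

If $m=1$, the bridges vanish at every observation time, and $\Xi=0$. If $m\ge2$, then $m\le2n^{1/2}T^{-1/4}$. A block of $\Xi$ is the Kronecker product of $(\lambda-1)\bA V_t^\circ\bA'$ and a bridge covariance matrix. The latter has at most $4m^2$ entries, each between $0$ and $m/(2n)$. There are at most $n/m$ blocks per day. Hence
\[
\E\|\Xi\|_F^2\le(\lambda-1)^2\,\frac{m^3}n\,T\,\E\|V_1^\circ\|_F^2=c_0^2\,\frac{m^4T}{n^2}\,\E\|V_1^\circ\|_F^2\le16c_0^2\,\E\|V_1^\circ\|_F^2 .
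\]
Let $x_i\ge0$ be the eigenvalues of $\Omega^{-1/2}\Xi\Omega^{-1/2}$. The conditional Kullback--Leibler divergence of $P_1$ from $P_0$ is
\[
\frac12\sum_i\{x_i-\ln(1+x_i)\}\le\frac{\|\Xi\|_F^2}{4\eta^2}.
\]
By Pinsker's inequality, we can fix $c_0$ so small that the two joint laws of $V^\circ$ and the observations are within $1/4$ in total variation.

\emph{Distance between the targets.} The oracle is $\Phi(V^\circ)$ under $P_0$ and $\Phi(\lambda V^\circ)$ under $P_1$. Multiplying $v$ by $\lambda$ and $C$ by $\sqrt\lambda$ leaves $H(v)$ unchanged and multiplies every $S_t$ by $\lambda$. It therefore changes $Q$ only by a constant.

By the proof of Lemma \ref{smooth}, both minimizers are consistent, and w.h.p.\ they are the only stationary points near $\gamma_0$. So w.h.p.\ the $C$-component of $\Phi(\lambda V^\circ)$ is $\sqrt\lambda$ times that of $\Phi(V^\circ)$. Since the true $C$ is positive definite, there is $c>0$ such that w.h.p.
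\[
|\Phi(\lambda V^\circ)-\Phi(V^\circ)|\ge2c\rho .
\]
On this event, $\theta^*$ is at distance at least $c\rho$ from one of the two targets. Consequently,
\[
P_0(|\theta^*-\tilde\theta|\ge c\rho)+P_1(|\theta^*-\tilde\theta|\ge c\rho)\ge\tfrac34-o(1).
\]
The true parameters also differ by a fixed multiple of $\rho$ or more, so the same argument applies to them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clt}]
We have $\sqrt T\rho=(T/n^{2/3})^{3/8}+(T/n)^{1/2}$. The first and last assertions thus follow from Theorems \ref{main} and \ref{lower}. It remains to prove the limit law for $\tilde\theta$ when $\lambda=1$.

Taking expectations on the diagonal of \eqref{caw} gives $\sum_iB_i^2+\sum_jA_j^2<\mathbf I_r$ at $\theta_0$. By the Cauchy--Schwarz inequality, $\sum_iB_i\otimes B_i+\sum_jA_j\otimes A_j$ has spectral radius below one. Under this condition, \citet[Theorem 2.1]{ZJZL22} show that the CAW process is positive Harris recurrent and geometrically ergodic. Its stationary law is therefore unique and geometrically mixing. As $\beta\ge6$, Davydov's covariance inequality gives $\Lambda(V)-\Lambda_0=\Op(T^{-1/2})$. Hence $H(V)=e^\Omega$ with $\Omega$ skew-symmetric and $\Omega=\Op(T^{-1/2})$.

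Let $\Psi(\Omega)=\partial_\theta\mathcal L(\theta_0;e^{-\Omega}Ve^\Omega)$. The determinants $|V_t|$ are unaffected by rotation, so \eqref{Qb} shows that the second derivatives of $\Psi$ are uniformly $\Op(1)$ near zero. For $i<j$, the ergodic theorem shows that $\partial\Psi(0)/\partial\Omega_{ij}$ converges in probability to a constant. Changing the sign of the $i$-th factor preserves the likelihood and the law of $V$, but changes the sign of this derivative. The constant is therefore zero, and
\[
\Psi(\Omega)=\Psi(0)+o_p(T^{-1/2}).
\]
Up to a term $\Op(1/T)$ from the initial values, $\Psi(0)$ is the average of the conditional Wishart scores. These are stationary ergodic martingale differences with covariance $\mathcal I$, so $\sqrt T\Psi(\Omega)\to N(0,\mathcal I)$ in distribution. Consistency and uniform convergence of the Hessian follow from \eqref{lik} and the proof of Lemma \ref{smooth}. Expanding the likelihood equations now gives $\sqrt T(\tilde\theta-\theta_0)\to N(0,\mathcal I^{-1})$.
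\end{proof}

\begin{proof}[Proof of Theorem \ref{exo}]
Write $h=h_3=h_4$. Then $n^{-2/3}\le h\le n^{-1/2}$, so $h^{1/2}\le\chi(h)\le1$. Let $x=V-\hat V$, so that $[x]_\beta=\Op(n^{-1/4})$. In the notation of \eqref{split}, $U_g=x+y_g+N_g$. Since $\pi_d\tau^{2-\delta}\le\omega^2$ eventually, \eqref{quad} and \eqref{transfer} give
\begin{equation}\label{yb}
[y_g-\bA'\bE_g\bA]_\beta=\Op(\omega h^{1/2}+\omega^2),\qquad [y_g]_\beta=\Op(h^{1/2}+\omega^2).
\end{equation}

Apply Lemma \ref{smooth} with $k=2$. By the first claim of Lemma \ref{avg}, $[U_3]_\beta=\Op(1)$. The terms of $\theta^\dagger$ that contain $N_4$ form a $\mathcal G_4$-measurable linear functional of $N_4$. By \eqref{reg2} and Lemma \ref{avg}, they are $\Op\{\chi(h)T^{-1/2}\}$. The remaining terms that contain $N_3$ obey the same bound, by conditioning on $\mathcal G_3$.

Put $\bar y=(y_3+y_4)/2$. With all derivatives taken at $\hat V$, what is left of $\theta^\dagger$ is
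\[
\big\{\Phi(\hat V)+D\Phi[x]+\tfrac12D^2\Phi[x,x]\big\}+\big\{D\Phi[\bar y]+D^2\Phi[x,\bar y]\big\}+\tfrac12D^2\Phi[y_3,y_4].
\]
By Taylor's formula and \eqref{reg1}, the first bracket is $\tilde\theta+\Op(n^{-3/4})$. The second is $D\Phi(V)[\bar y]+\Op(n^{-1/2}[\bar y]_\beta)$, and the last term is $\Op(h+\omega^4)$. Using \eqref{yb} and $n^{-3/4}\le h$, we obtain
\[
\theta^\dagger-\tilde\theta=\tfrac12D\Phi(V)[\bA'(\bE_3+\bE_4)\bA]+\Op\{h+\omega^2+\chi(h)T^{-1/2}\}.
\]

Given $(\mu,\sigma)$, the functional $D\Phi(V)$ is fixed, and the matrices $\bE_3(t)+\bE_4(t)$ are independent over $t$. Their conditional means contribute $\Op(h)$ by Lemma \ref{daily}. Their centered parts contribute $\Op(h^{1/2}T^{-1/2})$ by Lemmas \ref{daily} and \ref{avg}. Substituting the value of $h$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plug}]
The matrix whose eigenvectors define $\hat\bA$ differs from $\bA\Lambda(V)\bA'$ by $\Op(a[V]_1+a^2)=\Op(a)$ in spectral norm. By (C4) and the Davis--Kahan theorem, $\|\hat\bA-\bA H(V)\|_2=\Op(a)$ for a suitable choice of signs, and this choice does not affect $\hat\theta$.

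Put $v=H(V)'VH(V)$ and $\hat v=\lfloor\hat\bA'\hat\bS_x\hat\bA\rfloor_a$. Since $\|\bS_x(t)\|_2\le\|V_t\|_2+2K_0$, inequality \eqref{floor} gives $[\hat v-v]_\beta=\Op(a)$. By Lemma \ref{smooth}, $\Phi_0$ is regular on the segment from $v$ to $\hat v$. Therefore $\hat\theta-\tilde\theta=\Phi_0(\hat v)-\Phi_0(v)=\Op(a)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen et al.(2008)]{BHLS08} Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A., Shephard, N., 2008. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. Econometrica 76, 1481--1536.

\bibitem[Cai et al.(2013)]{CMW13} Cai, T.T., Ma, Z., Wu, Y., 2013. Sparse PCA: optimal rates and adaptive estimation. Annals of Statistics 41, 3074--3110.

\bibitem[Gloter and Jacod(2001)]{GJ01} Gloter, A., Jacod, J., 2001. Diffusions with measurement errors. I. Local asymptotic normality. ESAIM: Probability and Statistics 5, 225--242.

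\bibitem[Golosnoy et al.(2012)]{GGL12} Golosnoy, V., Gribisch, B., Liesenfeld, R., 2012. The conditional autoregressive Wishart model for multivariate stock market volatility. Journal of Econometrics 167, 211--223.

\bibitem[Hayashi and Yoshida(2005)]{HY05} Hayashi, T., Yoshida, N., 2005. On covariance estimation of non-synchronously observed diffusion processes. Bernoulli 11, 359--379.

\bibitem[Johnstone and Lu(2009)]{JL09} Johnstone, I.M., Lu, A.Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104, 682--693.

\bibitem[Kanatani(2007)]{K07} Kanatani, T., 2007. Finite sample analysis of weighted realized covariance with noisy asynchronous observations. KIER Discussion Paper 634, Kyoto University.

\bibitem[Kim and Fan(2019)]{KF19} Kim, D., Fan, J., 2019. Factor GARCH-It\^o models for high-frequency data with application to large volatility matrix prediction. Journal of Econometrics 208, 395--417.

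\bibitem[Kim et al.(2020)]{KSW20} Kim, D., Song, X., Wang, Y., 2020. Unified discrete-time factor stochastic volatility and continuous-time It\^o models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

\bibitem[Koltchinskii and Li(2023)]{KL23} Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

\bibitem[Robins et al.(2008)]{RLTV08} Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335--421.

\bibitem[Schick(1986)]{S86} Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. Annals of Statistics 14, 1139--1151.

\bibitem[Shen et al.(2015)]{SYL15} Shen, K., Yao, J., Li, W.K., 2015. Forecasting high-dimensional realized volatility matrices using a factor model. arXiv:1504.03454.

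\bibitem[Song(2026)]{S26} Song, X., 2026. Network realized GARCH--It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

\bibitem[Song et al.(2021)]{SKY21} Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., Wang, Y., 2021. Volatility analysis with realized GARCH-It\^o models. Journal of Econometrics 222, 393--410.

\bibitem[Tao et al.(2011)]{TWYZ11} Tao, M., Wang, Y., Yao, Q., Zou, J., 2011. Large volatility matrix inference via combining low-frequency and high-frequency approaches. Journal of the American Statistical Association 106, 1025--1040.

\bibitem[Varneskov(2016)]{V16} Varneskov, R.T., 2016. Flat-top realized kernel estimation of quadratic covariation with nonsynchronous and noisy asset prices. Journal of Business \& Economic Statistics 34, 1--22.

\bibitem[Wang and Zou(2010)]{WZ10} Wang, Y., Zou, J., 2010. Vast volatility matrix estimation for high-frequency financial data. Annals of Statistics 38, 943--978.

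\bibitem[Yuan et al.(2026)]{YLLL26} Yuan, H., Lu, K., Li, L., Li, G., 2026. High-dimensional autoregressive time series modeling for realized volatility matrices. arXiv:2612.43554.

\bibitem[Zhou et al.(2022)]{ZJZL22} Zhou, J., Jiang, F., Zhu, K., Li, W.K., 2022. Time series models for realized covariance matrices based on the matrix-F distribution. Statistica Sinica 32, 755--786. Theorem numbers refer to arXiv:1903.12077.

\end{thebibliography}

\end{document}
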